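\documentclass[a4paper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,booktabs,enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\order}{\mathcal{O}}
\newcommand{\OJ}{O_{\mathrm{J}}}
\newcommand{\IB}{I_{\mathrm{B}}}
\newcommand{\xB}{x_{\mathrm{B}}}
\newcommand{\conv}{\operatorname{conv}}

\begin{document}

\title[Strictness Criteria for Approximations from Branch-and-Bound Trees]{Exact Strictness Criteria and Sharp Gaps for the Hierarchy of Outer Approximations from Branch-and-Bound Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines when, and by how much, the outer approximations that Roland et al.\ derive from a Branch-and-Bound (BB) tree differ. Their hierarchy theorem orders these approximations by inclusion and shows on one example that the inclusions can be strict. We decide strictness for every tree and all dual bounds, provided that the objective contains a free continuous variable, as it does in epigraph form. Each inclusion between the approximations is characterized by a combinatorial condition that depends only on the tree and on the order of the dual bounds, and that is tested in polynomial time. If the last inclusion is an equality, then the star tree inequalities already describe the disjunctive approximation. Without a free variable, deciding strictness is NP-hard. We further reverse the inclusions up to factors that are best possible for each individual tree. Finally, we show that the relaxation with joint capacities is separated in strongly polynomial time, but that its separation problem encodes general linear feasibility even if no variable is branched on more than twice.
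\end{abstract}

\keywords{Branch-and-bound, mixed-binary programming, disjunctive programming, network flows, mixing sets, convex envelopes}
\subjclass[2020]{90C11, 90C57, 90C35}

\maketitle

\section{Introduction}

A run of the Branch-and-Bound (BB) method~\cite{land} leaves behind a tree of branching decisions and a dual bound at each node. These data restrict where the feasible points of the instance can lie. They can therefore be converted into valid inequalities after the run has ended.

Roland et al.~\cite{roland} study four such conversions for a mixed-binary linear program with feasible region~$F$. They obtain a disjunctive approximation~$O_1$, a network-flow-based approximation~$O_2$, a mixing-set-based approximation~$O_3$, and the closure~$\C$ of the star tree inequalities. Their main theorem states that
\begin{equation}\label{eq:chain}
F\subseteq O_1\subseteq O_2\subseteq O_3\cap\C .
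\end{equation}
A tree with four leaf nodes shows that each inclusion can be strict and that $O_3$ and~$\C$ are incomparable. They separate over~$O_1$ with a cut-generating linear program, and over the other three sets with combinatorial algorithms.

This paper asks what the cheaper approximations lose on a \emph{given} tree. Does an inclusion of~\eqref{eq:chain} hold with equality? Can this be recognized efficiently, although the sets are given by projections or by exponentially many inequalities? If an inclusion is strict, how large can the gap be? Theorem~\ref{thm:main} answers these questions. Its criteria for equality concern problems with a \emph{free objective}, meaning that some continuous variable without bounds has a nonzero cost. Passing to the epigraph form makes the objective free and changes neither the tree nor its dual bounds.

\subsection{Contributions.}
\begin{enumerate}
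\item For a free objective, we prove that $O_1=O_2$ if and only if the tree has no \emph{merge node}. This condition compares, for pairs of leaf nodes, minimal sets of branching decisions that imply their dual bounds. A leaf node may have exponentially many such sets, but an exchange argument shows that an arbitrary choice among them suffices. This yields a polynomial-time test. For general objectives, we show that the question is NP-hard.

\item For a free objective, we prove that $O_2=O_3\cap\C$ if and only if no two nodes at which the dual bound jumps are adjacent. In that case $O_1=O_2=\C$. Equality in the last inclusion of~\eqref{eq:chain} thus forces equality in the previous one.

\item We reverse these two inclusions, up to the factors~$\kappa$ and~$|L|-1$, respectively. Here $\kappa$ is the largest number of nodes that branch on the same variable, and $L$ is the set of leaf nodes. Both factors are attained on every tree, for suitable dual bounds.

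\item We address the question, left open in~\cite{roland}, of separating over the relaxation with joint capacities. This can be done in strongly polynomial time. However, already for $\kappa=2$, any algorithm for it decides the feasibility of arbitrary linear systems over a box, with little increase in the input size.
\end{enumerate}
Table~\ref{tab:summary} summarizes the first three contributions.

\begin{table}[t]
\centering
\caption{The results of Theorem~\ref{thm:main} for a free objective.}
\label{tab:summary}
\small
\begin{tabular}{@{}lll@{}}
\toprule
 & $O_1\subseteq O_2$ & $O_2\subseteq O_3\cap\C$\\
\midrule
Equality for given bounds & no merge node & no adjacent jump nodes\\
Equality for all bounds & $\kappa=1$ & $|L|=2$\\
Worst factor on a given tree & $\kappa$ & $|L|-1$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Relevant literature.}
The work closest to ours is that of Roland et al.~\cite{roland}, from which we take all the approximations. It builds on disjunctive programming~\cite{balas}, mixing sets~\cite{gunluk,luedtke}, and strong-branching inequalities~\cite{kilinc}. Its Remark~4 traces the gap between $O_1$ and~$O_2$ in the four-leaf example to a capacity that is used twice, and proposes joint capacities as a remedy.

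Individual and joint capacities have also been compared in two neighboring settings. For decision diagrams, Castro et al.~\cite{castro} show that joint capacities give the convex hull, and they derive weaker minimum-cut inequalities from individual capacities. For trained decision trees, the formulation of Mi\v{s}i\'c~\cite{misic} uses individual capacities. Biggs and Perakis~\cite{biggs} show that it is not ideal and give an ideal formulation, of which Lemma~\ref{lem:joint} below is a special case. To our knowledge, none of these works characterizes the instances on which individual capacities suffice after projection. Repeated branching on a variable does not settle this matter, as Example~\ref{ex:patterns} shows.

Some of our tools have classical counterparts. Shrinking the branching decisions of a node to a minimal explanation is the idea behind conflict analysis and information-based branching~\cite{achterberg,karzan}. The word \emph{merge} comes from resolution, where it refers to a literal shared by the two resolved clauses~\cite{andrews}. Pairwise nonadjacent vertices can be removed from the cube independently of one another~\cite{angulo,cornuejols}, and the sufficiency part of Proposition~\ref{prop:jump} extends this phenomenon to nested faces with several bound values.

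Finally, reductions from linear programming to structured linear programs go back to Itai~\cite{itai}; see also~\cite{prusa,ding}. Proposition~\ref{prop:universal} is a reduction of this kind.

\subsection{Outline.}
Section~\ref{sec:joint} fixes the notation and treats the approximation with joint capacities. Sections~\ref{sec:flow} and~\ref{sec:star} characterize equality in the second and third inclusions of~\eqref{eq:chain}. Section~\ref{sec:sharp} determines the worst-case gaps and states the main theorem. Section~\ref{sec:conclusion} gives concluding remarks, and the appendix proves Proposition~\ref{prop:universal}.

\section{A Joint-Capacity-based Outer Approximation}\label{sec:joint}

We first recall the approximations of~\cite{roland} and the facts about them that we use. We then relate the approximation with joint capacities to~$O_1$ and study its separation problem.

\subsection{Notation and Assumptions}\label{sec:notation}
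The Mixed-Binary linear Problem (MBP) is $\min\{c^\top x:x\in F\}$, with $F:=\{x\in\X:Ax\ge b\}$. The nonempty set $\X\subseteq\R^n$ requires $x_i\in\{0,1\}$ for $i\in\IB:=\{1,\dots,n_b\}$, and imposes possibly infinite bounds on the other variables. Its continuous relaxation is~$\hat\X$. We write $\xB:=(x_i)_{i\in\IB}$, and we use the letter~$y$ for points of the cube $K:=[0,1]^{n_b}$. The objective is \emph{free} if $c_j\ne0$ for some continuous variable~$x_j$ without bounds.

The BB tree has node set~$V$, root~$r$, depth $d\ge1$, and leaf set~$L$. Each non-leaf node branches on one binary variable and has two children. No variable is branched on twice along a path from the root. We denote by $p(v)$ the parent of~$v$, by $i(v)$ the index of the variable branched on at~$p(v)$, and by $L_v$ the set of leaf nodes of the subtree rooted at~$v$. Each node has a finite valid dual bound~$l_v$, and $l_{p(v)}\le l_v$. We set
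\[
\mu:=\min_{v\in L}l_v,\qquad U:=\max_{v\in L}l_v,\qquad
\kappa:=\max_{i\in\IB}\,\bigl|\{u\in V: u\text{ branches on }x_i\}\bigr|.
\]

A \emph{literal} is one of the functions $y_i$ and $1-y_i$, and a point \emph{satisfies} it if its value is one. Two sets of literals \emph{conflict} on the index~$i$ if one contains~$y_i$ and the other contains~$1-y_i$. The branching decision that leads to a node $v\ne r$ is a literal~$\eta_v$. Let $\Lambda_v$ be the set of literals on the path from $r$ to~$v$, let $\Phi_v$ be the face of~$K$ on which they are satisfied, and let
\[
D_v(y):=\sum_{\sigma\in\Lambda_v}\bigl(1-\sigma(y)\bigr).
\]
Starting at a node~$u$ and following the literals satisfied by a binary point~$y$, we reach a leaf node, whose dual bound we denote by~$f_u(y)$. The function~$f_u$ does not depend on the variables of~$\Lambda_u$. It agrees with $f:=f_r$ at the binary points of~$\Phi_u$.

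A \emph{flow} is a vector $z\in\R^V_+$ with $z_r=1$ in which the entry of each non-leaf node is the sum of the entries of its children. Let $N(y)$ be the set of flows with $z_v\le\eta_v(y)$ for all $v\ne r$. We define on~$K$ the functions
\begin{align*}
g_1(y)&:=\min\bigl\{\tau:(y,\tau)\in\conv\{(q,f(q)):q\in\{0,1\}^{n_b}\}\bigr\},\\
g_2(y)&:=\min_{z\in N(y)}\ \sum_{v\in L}l_vz_v,\\
g_3(y)&:=\mu+\min_{z\in N(y)}\ \max_{v\in V}\ (l_v-\mu)z_v,\\
g_\C(y)&:=\mu+\max_{t_1,\dots,t_m}\ \sum_{j=1}^m(l_{t_j}-l_{t_{j+1}})\bigl(1-D_{t_j}(y)\bigr)^+.
\end{align*}
The last maximum ranges over the \emph{star sequences}, that is, the possibly empty sequences of nodes with $l_{t_1}>\dots>l_{t_m}>l_{t_{m+1}}:=\mu$. The function~$g_1$ is the convex envelope of~$f$. In particular, $g_1\le l_v$ on~$\Phi_v$ for $v\in L$, and $g_1\le U$ on~$K$.

The \emph{atom} of a leaf node~$v$ is $\mathcal A_v:=\{x\in\hat\X:\xB\in\Phi_v,\ c^\top x\ge l_v\}$, and $O_1:=\conv\bigl(\bigcup_{v\in L}\mathcal A_v\bigr)$. The sets $O_2$, $O_3$, and~$\C$ are
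\begin{equation}\label{eq:epi}
\{x\in\hat\X:c^\top x\ge g(\xB)\}
\end{equation}
for $g=g_2$, $g_3$, and~$g_\C$, respectively. In~\cite{roland}, the closure is not intersected with~$\hat\X$, and the sequences allow ties and start at a node of largest bound. These differences affect neither $g_\C$ nor $O_3\cap\C$.

The next theorem gathers the results that we use from~\cite[Lemmas~1 and~3, Section~6, Theorem~2]{roland}.

\begin{theorem}[Roland et al.~\cite{roland}]\label{thm:source}
The inclusions~\eqref{eq:chain} hold, and $g_1\ge g_2\ge\max\{g_3,g_\C\}$ on~$K$. For every $y\in K$, the set $N(y)$ is nonempty, and
\begin{equation}\label{eq:lower}
z_v\ge\bigl(1-D_v(y)\bigr)^+,\qquad z\in N(y),\ v\in V.
\end{equation}
\end{theorem}

If the objective is free, then $(\xB,c^\top x)$ takes every value of $K\times\R$ on~$\hat\X$. In this case, two sets of the form~\eqref{eq:epi} are equal if and only if their functions are equal.

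\begin{remark}\label{rem:realize}
Any monotone bounds on any tree are the exact linear programming bounds of an MBP with a free objective. To see this, let $y^v$ be the center of~$\Phi_v$, and minimize the last coordinate over the convex hull of the points $(y^v,l_v)$, $v\in V$, and of the sets $\Phi_v\times\{l_v\}$, $v\in L$. The generators lying over the face~$\Phi_u$ belong to~$u$ and its descendants, so the relaxation at~$u$ has value~$l_u$. We may thus specify an instance by its tree and its bounds.
\end{remark}

\subsection{Definition and Validity of the Outer Approximation}
For a flow~$z$ and $k\in\{0,1\}$, let $s_i^k(z)$ be the total flow on the arcs that fix $x_i$ to~$k$. It equals the total flow of the leaf nodes at which $x_i$ is fixed to~$k$. Let $J(y)\subseteq N(y)$ be the set of flows that satisfy the joint capacities of~\cite[Remark~4]{roland},
\[
s_i^1(z)\le y_i,\qquad s_i^0(z)\le1-y_i,\qquad i\in\IB.
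\]
We denote by~$\OJ$ the set of points $x\in\hat\X$ such that $c^\top x\ge\sum_{v\in L}l_vz_v$ for some $z\in J(\xB)$. The following lemma is a special case of~\cite[Theorem~1]{biggs}, and we include its short proof.

\begin{lemma}\label{lem:joint}
For every $y\in K$, we have $g_1(y)=\min\{\sum_{v\in L}l_vz_v:z\in J(y)\}$.
\end{lemma}

\begin{proof}
For a flow~$z$, the Minkowski sum of the boxes $z_v\Phi_v$ is
\begin{equation}\label{eq:box}
\sum_{v\in L}z_v\Phi_v=\prod_{i\in\IB}\bigl[s_i^1(z),\,1-s_i^0(z)\bigr].
\end{equation}
Hence, $z\in J(y)$ if and only if $y$ is a convex combination of binary points that gives total weight~$z_v$ to~$\Phi_v$ for each $v\in L$. The average of~$f$ under such a combination is $\sum_{v\in L}l_vz_v$.
\end{proof}

\begin{proposition}\label{prop:joint}
The set~$\OJ$ is the set~\eqref{eq:epi} for $g=g_1$, and $O_1\subseteq\OJ\subseteq O_2$. If the objective is free, then $O_1=\OJ$.
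\end{proposition}

\begin{proof}
The first claim is Lemma~\ref{lem:joint}. The set~$\OJ$ is convex and contains every atom, and $g_1\ge g_2$. This gives both inclusions.

Let $x_j$ be a continuous variable without bounds with $c_j\ne0$, and let $x\in\OJ$. Choose $z\in J(\xB)$ with $\gamma:=c^\top x-\sum_{v\in L}l_vz_v\ge0$. By~\eqref{eq:box}, $\xB=\sum_{v\in L}z_vy^v$ with $y^v\in\Phi_v$. We obtain $x^v\in\mathcal A_v$ from~$x$ by replacing $\xB$ with~$y^v$ and adjusting coordinate~$j$ so that $c^\top x^v=l_v+\gamma$. The point $\sum_{v\in L}z_vx^v$ agrees with~$x$ outside coordinate~$j$ and has the same objective value. It therefore equals~$x$, and $x\in O_1$.
\end{proof}

\subsection{\texorpdfstring{Separation over $\OJ$}{Separation over OJ}}
By Lemma~\ref{lem:joint} and linear programming duality,
\begin{equation}\label{eq:dual}
g_1(y)=\max_{\alpha\in\R,\ \lambda\ge0}\Bigl\{\alpha-\sum_\sigma\lambda_\sigma\,\sigma(y):\ \alpha-\sum_{\sigma\in\Lambda_v}\lambda_\sigma\le l_v,\ v\in L\Bigr\},
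\end{equation}
where $\sigma$ ranges over the literals of the tree.

\begin{corollary}\label{cor:tardos}
Separation over~$\OJ$, and hence over~$O_1$ when the objective is free, takes strongly polynomial time.
\end{corollary}

\begin{proof}
The algorithm of Tardos~\cite{tardos} solves linear programs with a $\{0,\pm1\}$ constraint matrix in strongly polynomial time. Given $\bar x\in\hat\X$, we apply it to~\eqref{eq:dual} at $y=\bar x_{\mathrm B}$. The resulting inequality $c^\top x\ge\alpha-\sum_\sigma\lambda_\sigma\sigma(\xB)$ is valid for~$\OJ$, and $\bar x$ violates it unless $\bar x\in\OJ$.
\end{proof}

For $\kappa=1$, we have $J(y)=N(y)$, and separation is the minimum-cost flow problem of~\cite{roland}. For $\kappa=2$, it already contains general linear feasibility.

\begin{proposition}\label{prop:universal}
Let $M$ be an integer matrix with $m\ge1$ columns, and let $M\xi\ge\rho$ be a rational system in which each single row has a solution in $[0,1]^m$. There are a tree with $\kappa\le2$, with $\order(m+\sum_{j,h}|M_{jh}|)$ nodes and dual bounds in $\{0,1\}$, and a point $\bar y\in K$ with $g_2(\bar y)=0$, such that $g_1(\bar y)=0$ if and only if the system has a solution in $[0,1]^m$.
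\end{proposition}

The construction is explicit and is given in Appendix~\ref{app:universal}. Large coefficients are removed in the usual way. If $M$ has $s$ nonzero entries of at most $\beta$ bits, we add the variables $2^{-1}\xi_h,\dots,2^{-\beta}\xi_h$ through halving equations, divide the rows by~$2^\beta$, and expand the coefficients in binary. The tree then has $\order((m+s)\beta)$ nodes. A combinatorial separation algorithm for~$\OJ$ would thus also be one for linear feasibility over a box.

\section{Exactness of the Network-Flow-based Outer Approximation}\label{sec:flow}

This section characterizes the equality $g_1=g_2$. We first define merge nodes and describe them through the functions~$f_u$ (Lemma~\ref{lem:exchange}). We then prove that they are the only obstruction to equality (Proposition~\ref{prop:merge}). Finally, we show that deciding $O_1=O_2$ is hard when the objective is not free (Proposition~\ref{prop:hard}).

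\subsection{Definition and Recognition of Merge Nodes}
Let $u\in V$ and $v\in L_u$. A \emph{reason} for~$v$ below~$u$ is an inclusion-minimal set $R\subseteq\Lambda_v\setminus\Lambda_u$ such that $f_u\ge l_v$ at every binary point that satisfies~$R$. One exists, since $\Lambda_v\setminus\Lambda_u$ has this property. For each pair $(u,v)$, we fix one reason $R(u,v)$ arbitrarily.

Two sets of literals \emph{merge} if they have a literal in common and some binary point satisfies both sets. A non-leaf node~$u$ with children $u_0,u_1$ is a \emph{merge node} if $R(u_0,v_0)$ and $R(u_1,v_1)$ merge for some $v_0\in L_{u_0}$ and $v_1\in L_{u_1}$.

\begin{remark}\label{rem:time}
A set $R\subseteq\Lambda_v\setminus\Lambda_u$ implies $f_u\ge l_v$ if and only if it conflicts with~$\Lambda_w$ for every $w\in L_u$ with $l_w<l_v$. Deleting literals greedily, while counting the remaining conflicts with each such~$w$, gives a reason in $\order(|L|d)$ operations. There are $\order(|L|d)$ reasons to compute, and each pair of leaf nodes is then compared once, at its lowest common ancestor. All merge nodes are thus found in $\order(|L|^2d^2)$ operations. The dual bounds are only used in comparisons.
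\end{remark}

For a binary point~$q$ and $X\subseteq\IB$, let $q\oplus X$ be the point obtained by flipping the coordinates in~$X$. We call $X$ a \emph{record} of~$f_u$ at~$q$ if
\[
f_u(q\oplus X)<f_u(q\oplus X')\quad\text{for all }X'\subsetneq X.
\]
A record only contains indices on which $f_u$ depends. The following lemma implies that being a merge node does not depend on the choice of the reasons.

\begin{lemma}\label{lem:exchange}
A non-leaf node~$u$ with children $u_0,u_1$ is a merge node if and only if, at some binary point~$q$, a record of~$f_{u_0}$ intersects a record of~$f_{u_1}$.
\end{lemma}

\begin{proof}
We write $f_k:=f_{u_k}$ for $k\in\{0,1\}$.

($\Rightarrow$) Suppose that the sets $R_k:=R(u_k,v_k)$ merge. Let $q$ satisfy both, and let $\sigma$ be a common literal, with index~$i$. By minimality of~$R_k$, some point $q\oplus X_k$ satisfies $R_k\setminus\{\sigma\}$ and has $f_k(q\oplus X_k)<l_{v_k}$. We take $X_k$ inclusion-minimal with these properties. The point violates~$\sigma$, so $i\in X_k$. For $X'\subsetneq X_k$, the point $q\oplus X'$ still satisfies $R_k\setminus\{\sigma\}$, so $f_k(q\oplus X')\ge l_{v_k}$. Hence, $X_0$ and~$X_1$ are records that contain~$i$.

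($\Leftarrow$) We call a satisfiable set~$T$ of literals \emph{critical} for~$f_k$ if, for some threshold~$\theta$, it is inclusion-minimal such that $f_k\ge\theta$ at every binary point satisfying~$T$. We find two critical sets that merge, and then exchange them for the fixed reasons.

\emph{Step 1: critical sets.} Let $X_k$ be a record of~$f_k$ at~$q$, with $i\in X_0\cap X_1$. Let $S_k$ consist of the literals satisfied by~$q$ whose index is not in $X_k\setminus\{i\}$. The binary points satisfying~$S_k$ are the points $q\oplus X'$ with $X'\subseteq X_k\setminus\{i\}$. The minimum~$\theta_k$ of~$f_k$ over them therefore exceeds $f_k(q\oplus X_k)$. We shrink $S_k$ to a critical set~$T_k$ with threshold~$\theta_k$. The only literal of~$S_k$ violated by $q\oplus X_k$ is the one with index~$i$, so this literal remains in~$T_k$. Since $q$ satisfies $T_0$ and~$T_1$, these sets merge.

\emph{Step 2: exchange.} We claim that if a critical set~$T$ for~$f_k$ merges with a set~$S$, then $R(u_k,v)$ merges with~$S$ for some $v\in L_{u_k}$.

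Let $\theta$ be the threshold of~$T$. Since $T\setminus S\subsetneq T$, some binary point~$y$ satisfies $T\setminus S$ and has $f_k(y)<\theta$. Let $y'$ be obtained from~$y$ by setting the variables of~$S$ so that $S$ is satisfied. As $T$ and~$S$ do not conflict, no variable of $T\setminus S$ is changed. Thus $y'$ satisfies~$T$, and the leaf node~$v$ reached by~$y'$ from~$u_k$ has $l_v=f_k(y')\ge\theta$. The point~$y'$ satisfies both $R(u_k,v)$ and~$S$. If these two sets had no common literal, they would therefore have no common variable. Then $y$ would satisfy $R(u_k,v)$, and $f_k(y)\ge l_v\ge\theta$, a contradiction. This proves the claim.

\emph{Step 3: conclusion.} The claim with $T=T_0$ and $S=T_1$ gives a reason $R(u_0,v_0)$ that merges with~$T_1$. The claim with $T=T_1$ and $S=R(u_0,v_0)$ then gives a reason $R(u_1,v_1)$ that merges with $R(u_0,v_0)$.
\end{proof}

\subsection{Characterization of Exactness}

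\begin{proposition}\label{prop:merge}
We have $g_1=g_2$ on~$K$ if and only if the tree has no merge node. If it has one, then $g_1(\bar y)>g_2(\bar y)$ for some $\bar y\in\{0,\frac12,1\}^{n_b}$.
\end{proposition}

\begin{proof}
($\Leftarrow$) Assume that there is no merge node. The envelope~$g_1$ is the pointwise maximum of the affine functions~$h$ with $h\le f$ at all binary points. It thus suffices to prove $h\le g_2$ for such a function. On~$K$, we can write
\[
h(y)=\alpha-\sum_{i\in\IB}\bar\pi_i\,|y_i-q_i|
\]
with $\bar\pi\ge0$ and $q$ binary. For $u\in V$ and $\pi\in\R_+^{n_b}$, we define
\[
\varphi_u(\pi):=\min_{X\subseteq\IB}\Bigl\{f_u(q\oplus X)+\sum_{i\in X}\pi_i\Bigr\},
\]
so that $\alpha\le\varphi_r(\bar\pi)$. We distribute the weights~$\bar\pi_i$ over the arcs in three steps.

\emph{Step 1: only records need weight.} Let $E_u$ be the union of the records of~$f_u$ at~$q$. Let $\pi^u$ agree with~$\pi$ on~$E_u$ and vanish elsewhere. An inclusion-minimal minimizer~$X$ in the definition of $\varphi_u(\pi^u)$ is a record, because $\pi^u\ge0$. Hence, $X\subseteq E_u$, and $X$ has the same weight under $\pi$ and~$\pi^u$. Since $\pi^u\le\pi$, this gives
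\begin{equation}\label{eq:restrict}
\varphi_u(\pi^u)=\varphi_u(\pi).
\end{equation}

\emph{Step 2: multipliers.} We claim that, for all $u\in V$ and $\pi\ge0$, there are multipliers $\lambda_w\ge0$, indexed by the proper descendants~$w$ of~$u$, such that
\begin{enumerate}[label=(\alph*)]
\item $\lambda_w=0$ whenever $q$ satisfies~$\eta_w$;
\item $\sum_{w:\,i(w)=i}\lambda_w\le\pi_i$ for every $i\in\IB$;
\item for every $v\in L_u$, the sum of~$l_v$ and of the multipliers on the path from $u$ to~$v$ is at least $\varphi_u(\pi)$.
\end{enumerate}
We use induction from the leaf nodes upward. For $u\in L$, we have $\varphi_u(\pi)=l_u$. Otherwise, let $u$ branch on~$x_j$, let $u'$ be the child whose literal is satisfied by~$q$, and let $u''$ be the other child. Distinguishing whether $j\in X$ gives
\begin{equation}\label{eq:recursion}
\varphi_u(\pi)=\min\{\varphi_{u'}(\pi),\ \pi_j+\varphi_{u''}(\pi)\}.
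\end{equation}
We take the multipliers given by induction for $(u',\pi^{u'})$ and $(u'',\pi^{u''})$, and we set $\lambda_{u'}:=0$ and $\lambda_{u''}:=\pi_j$. Property~(a) is immediate, and~(c) follows from~\eqref{eq:restrict} and~\eqref{eq:recursion}. Since $u$ is not a merge node, Lemma~\ref{lem:exchange} shows that $E_{u'}$ and~$E_{u''}$ are disjoint. Neither contains~$j$, which proves~(b).

\emph{Step 3: conclusion.} Take the multipliers for $(r,\bar\pi)$, and let $y\in K$ and $z\in N(y)$. By~(a), $\lambda_w>0$ implies $z_w\le\eta_w(y)=|y_{i(w)}-q_{i(w)}|$. Averaging~(c) with the weights~$z_v$ and then using~(b) yields
\[
\alpha\le\varphi_r(\bar\pi)\le\sum_{v\in L}l_vz_v+\sum_{w\ne r}\lambda_wz_w\le\sum_{v\in L}l_vz_v+\sum_{i\in\IB}\bar\pi_i\,|y_i-q_i|.
\]
Hence, $h(y)\le g_2(y)$.

\smallskip
($\Rightarrow$) Let $u$ be a merge node that branches on~$x_j$. Let $u_k$ be its child with $x_j=k$, and write $f_k:=f_{u_k}$. By Lemma~\ref{lem:exchange}, there are intersecting records $X_0$ of~$f_0$ and $X_1$ of~$f_1$ at some binary point~$q$. We choose them so that $Z:=X_0\cup X_1$ has minimum cardinality. The functions $f_0$ and~$f_1$ depend neither on~$x_j$ nor on the variables of~$\Lambda_u$. Therefore $Z$ contains none of their indices, and we may assume that $q\in\Phi_u$.

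\emph{Step 1: two minimizers that intersect.} Let $Y_k$ attain
\[
m_k:=\min_{Y\subseteq Z}\bigl\{f_k(q\oplus Y)+\varepsilon|Y|\bigr\},
\]
where $\varepsilon>0$ is small enough for $Y_k$ to also minimize $f_k(q\oplus Y)$ over $Y\subseteq Z$. Each $Y_k$ is a record of~$f_k$ at~$q$. If $Y_0$ were disjoint from~$X_1$, then $Y_0\subseteq X_0\setminus X_1\subsetneq X_0$ and $f_0(q\oplus Y_0)\le f_0(q\oplus X_0)$, although $X_0$ is a record. Hence, $Y_0$ intersects~$X_1$, and $Y_0\cup X_1=Z$ by the choice of~$Z$. If $Y_1$ were disjoint from~$Y_0$, then $Y_1\subseteq X_1\setminus Y_0\subsetneq X_1$, which is impossible for the same reason. We can thus fix $i\in Y_0\cap Y_1$.

\emph{Step 2: an upper bound on~$g_2$.} Let $y^k\in\Phi_{u_k}$ be the point $q\oplus Y_k$ with coordinate~$j$ set to~$k$. Let $z$ send half a unit to the leaf node of~$y^0$ and half a unit to that of~$y^1$. This flow respects the capacities at the midpoint of $y^0$ and~$y^1$. Let $\bar y$ be this midpoint with coordinate~$i$ replaced by~$\frac12$. Only the arcs on the path from $r$ to~$u$ carry more than~$\frac12$, and none of them fixes~$x_i$. Hence, $z\in N(\bar y)$, and
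\[
g_2(\bar y)\le\tfrac12\bigl(f(y^0)+f(y^1)\bigr).
\]

\emph{Step 3: a lower bound on~$g_1$.} The point~$\bar y$ lies in the face of~$K$ that agrees with~$q$ outside $Z\cup\{j\}$. Every convex combination of binary points that represents~$\bar y$ is supported on this face. By definition of $m_0$ and~$m_1$, the affine function
\[
h(y):=(1-y_j)\,m_0+y_j\,m_1-\varepsilon\sum_{t\in Z}|y_t-q_t|
\]
is at most~$f$ at the binary points of this face, with equality at $y^0$ and~$y^1$. Passing from the midpoint to~$\bar y$ lowers $|y_i-q_i|$ from~$1$ to~$\frac12$. Therefore,
\[
g_1(\bar y)\ge h(\bar y)=\tfrac12\bigl(f(y^0)+f(y^1)\bigr)+\tfrac{\varepsilon}{2}>g_2(\bar y).\qedhere
\]
\end{proof}

For a free objective, Propositions~\ref{prop:joint} and~\ref{prop:merge} decide whether $O_1=O_2$ in polynomial time. Unless $\mathrm P=\mathrm{NP}$, no such test exists for general objectives.

\begin{proposition}\label{prop:hard}
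Deciding whether $O_1\ne O_2$ is NP-hard for pure binary problems, even for a tree of depth one.
\end{proposition}

\begin{proof}
We reduce from the subset sum problem~\cite{garey}, with positive integers $c_2,\dots,c_n$ and an integer target $1\le t<\sum_{i\ge2}c_i$. Let $c_1:=0$, and let the only constraint of the problem be $c^\top x\ge t-\frac12+x_1$. The tree branches on~$x_1$, with the bound $t+\frac12$ for $x_1=1$ and the bound $t-\frac12$ at the other two nodes. Then
\[
O_2=\{x\in[0,1]^n:c^\top x\ge t-\tfrac12+x_1\},
\]
and the atoms are the faces $x_1=0$ and $x_1=1$ of this polytope. Hence, $O_1\ne O_2$ if and only if $O_2$ has a vertex with $0<x_1<1$. These vertices are the points with $0<x_1<1$, binary $x_2,\dots,x_n$, and $c^\top x=t-\frac12+x_1$. One exists if and only if a subset of the integers sums to~$t$.
\end{proof}

\section{Exactness of the Star Tree Inequalities}\label{sec:star}

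This section characterizes equality in the last inclusion of~\eqref{eq:chain}. We show that any gap is visible on an edge of the cube, and that in the absence of a gap the star tree inequalities describe the convex envelope.

Let $\bar l_v:=\max\{l_v,\mu\}$, so that $\bar l_r=\mu$. A node $v\ne r$ is a \emph{jump node} if $\omega_v:=\bar l_v-\bar l_{p(v)}$ is positive, and $W$ denotes the set of jump nodes. Two nodes $v$ and~$v'$ are \emph{adjacent} if $\Lambda_v$ and~$\Lambda_{v'}$ conflict on exactly one index. If neither node is an ancestor of the other, these sets conflict at least on the variable branched on at their lowest common ancestor.

\begin{proposition}\label{prop:jump}
The following statements are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $g_2=\max\{g_3,g_\C\}$ on~$K$.
\item No two jump nodes are adjacent.
\item $g_1=g_2=g_\C$ on~$K$.
\end{enumerate}
\end{proposition}

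\begin{proof}
By Theorem~\ref{thm:source}, (iii) implies~(i).

\smallskip
(i) $\Rightarrow$ (ii). Suppose that $v,v'\in W$ are adjacent, and let their lowest common ancestor~$u$ branch on~$x_j$. There are binary points $y\in\Phi_v$ and $y'\in\Phi_{v'}$ that differ only in coordinate~$j$. Let $w$ and~$w'$ be their leaf nodes, with $l_w\ge l_{w'}$ by symmetry. Since $v'$ is a jump node, $l_{w'}>\bar l_u$.

Let $\bar y$ be the midpoint of $y$ and~$y'$. If all capacities on the path to a leaf node are positive at~$\bar y$, then its face contains $y$ or~$y'$. Both arcs leaving~$u$ have capacity~$\frac12$. The only flow $z\in N(\bar y)$ thus sends half a unit to each of $w$ and~$w'$, and $g_2(\bar y)=\frac12(l_w+l_{w'})$.

For $\theta\ge\mu$, let $\zeta(\theta)$ be the largest flow~$z_t$ of a node with $l_t>\theta$, or zero if there is no such node. By monotonicity of the bounds, $\zeta(\theta)\le\frac12$ for $\theta\ge\bar l_u$, and $\zeta(\theta)=0$ for $\theta\ge l_w$. Every star sequence therefore satisfies
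\[
\mu+\sum_{k=1}^m(l_{t_k}-l_{t_{k+1}})z_{t_k}\le\mu+\int_\mu^\infty\zeta(\theta)\,d\theta\le\tfrac12(l_w+\bar l_u)<g_2(\bar y).
\]
By~\eqref{eq:lower}, this gives $g_\C(\bar y)<g_2(\bar y)$. The sequences of length at most one give $g_3(\bar y)<g_2(\bar y)$. Hence, (i) fails.

\smallskip
(ii) $\Rightarrow$ (iii). We prove that $g_1\le\psi\le g_\C$, where
\[
\psi(y):=\mu+\sum_{v\in W}\omega_v\bigl(1-D_v(y)\bigr)^+.
\]
Statement~(iii) then follows from Theorem~\ref{thm:source}. Let $v,v'\in W$ be distinct. If $v'$ is an ancestor of~$v$, then $\Lambda_{v'}\subseteq\Lambda_v$. If neither is an ancestor of the other, then by~(ii) there are at least two conflicts, each of which contributes one to $D_v+D_{v'}$. In these two cases we have, respectively,
\begin{equation}\label{eq:pair}
D_v-D_{v'}\ge0\ \text{ on }K,\qquad D_v+D_{v'}-2\ge0\ \text{ on }K.
\end{equation}

\emph{Step 1: $\psi\le g_\C$.} Fix $y\in K$. By~\eqref{eq:pair}, the jump nodes with $D_v(y)<1$ lie on one path from the root, and they include every jump node above the deepest of them. Listed from the deepest upward, they form a star sequence with $l_{t_k}-l_{t_{k+1}}=\omega_{t_k}$. This sequence shows that $g_\C(y)\ge\psi(y)$.

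\emph{Step 2: the cells have binary vertices.} The hyperplanes $D_v=1$, $v\in W$, cut~$K$ into polytopes, which we call cells. Suppose that a vertex~$y$ of a cell is not binary, and let $\Phi$ be the smallest face of~$K$ that contains it. The equations $D_v=1$, $v\in W$, that hold at~$y$ determine~$y$ within the affine hull of~$\Phi$. If two of them hold, then the corresponding function in~\eqref{eq:pair} is affine, is nonnegative on~$\Phi$, and vanishes at a relative interior point. It thus vanishes on the affine hull of~$\Phi$, where the two equations are consequently equivalent. A single equation $D_v=1$ therefore determines~$y$. Hence, $\Phi$ is an edge, and $D_v$ depends on the only fractional coordinate of~$y$. The corresponding coefficient is $\pm1$, so $D_v(y)$ is not an integer, a contradiction.

\emph{Step 3: $g_1\le\psi$.} At a binary point, the sum defining~$\psi$ telescopes along the path to its leaf node, so $\psi=f=g_1$ there. On each cell, $\psi$ is affine and $g_1$ is convex. By Step~2, $g_1\le\psi$ on each cell.
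\end{proof}

Testing~(ii) for all pairs of nodes takes $\order(|L|^2d)$ operations. Since siblings are adjacent, one branching in which both children are jump nodes is enough to create a gap.

\section{Sharpness of the Hierarchy}\label{sec:sharp}

We now bound the two gaps and show that neither bound can be improved for any tree. We then illustrate the criteria on an example and state the main theorem.

The first gap is measured from~$U$ and the second from~$\mu$. The first cannot be bounded multiplicatively from~$\mu$, since the construction below has $g_2=\mu<g_1$ whenever $\kappa\ge2$.

\begin{proposition}\label{prop:gaps}
For every $y\in K$,
\begin{align}
U-g_2(y)&\le\kappa\,\bigl(U-g_1(y)\bigr),\label{eq:gap1}\\
g_2(y)-\mu&\le(|L|-1)\bigl(\max\{g_3(y),g_\C(y)\}-\mu\bigr).\label{eq:gap2}
\end{align}
For every tree and each of these inequalities, there are monotone bounds in $\{0,1\}$ and a point at which both sides are equal and positive.
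\end{proposition}

\begin{proof}
\emph{Inequality~\eqref{eq:gap1}.} Let $z\in N(y)$ attain $g_2(y)$. Summing the individual capacities gives $s_i^1(z)\le\kappa y_i$ and $s_i^0(z)\le\kappa(1-y_i)$. By~\eqref{eq:box},
\[
y\in\prod_{i\in\IB}\Bigl[\frac{s_i^1(z)}{\kappa},\,1-\frac{s_i^0(z)}{\kappa}\Bigr]=\sum_{v\in L}\frac{z_v}{\kappa}\,\Phi_v+\Bigl(1-\frac1\kappa\Bigr)K.
\]
Convexity of~$g_1$ yields $g_1(y)\le\frac1\kappa g_2(y)+(1-\frac1\kappa)U$, which is~\eqref{eq:gap1}.

\emph{Equality in~\eqref{eq:gap1}.} Let $x_i$ be branched on at $\kappa$ nodes. We give the bound~$0$ to the non-leaf nodes and to the leaf nodes at which $x_i$ is fixed to one, and the bound~$1$ to the other leaf nodes. Then $U=1$ and $g_1(y)\ge1-y_i$. Below each of the $\kappa$ arcs that fix $x_i$ to one, we choose a leaf node and a binary point of its face. The flow that sends $1/\kappa$ to each of these leaf nodes respects the capacities at the average of the chosen points. It carries $1/\kappa$ on each arc that fixes $x_i$ to one, and nothing on the arcs that fix $x_i$ to zero. It therefore remains feasible when coordinate~$i$ of the average is replaced by $1/\kappa$. At the resulting point, $U-g_2=1$ and $U-g_1\le1/\kappa$, so~\eqref{eq:gap1} holds with equality.

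\emph{Inequality~\eqref{eq:gap2}.} Let $z\in N(y)$ attain $g_3(y)$. Then $g_2(y)-\mu\le\sum_{v\in L}(l_v-\mu)z_v$. One term of this sum vanishes, and each of the others is at most $g_3(y)-\mu$.

\emph{Equality in~\eqref{eq:gap2}.} Fix $v^*\in L$. We give the bound~$0$ to~$v^*$ and to the non-leaf nodes, and the bound~$1$ to the other leaf nodes. Let $z$ send $\frac12$ to~$v^*$ and $\gamma:=1/(2|L|-2)$ to every other leaf node. We define~$y$ by $\eta_w(y):=z_w\ge\frac12$ for the nodes $w\ne r$ on the path to~$v^*$, and we set its other coordinates to~$\frac12$.

We check that $z\in N(y)$. A node~$w'$ off the path has $z_{w'}\le\frac12$. Its capacity is at least~$\frac12$ unless $\eta_{w'}=1-\eta_w$ for a node~$w$ on the path. In that case $L_w\cap L_{w'}=\emptyset$, so $z_{w'}\le1-z_w=\eta_{w'}(y)$.

The arc entering~$v^*$ has capacity~$\frac12$, so $g_2(y)=\frac12$. The flow~$z$ shows that $g_3(y)\le\gamma$. Every nonempty star sequence consists of one leaf node other than~$v^*$, so $g_\C(y)\le\gamma$ by~\eqref{eq:lower}. As $\mu=0$, Inequality~\eqref{eq:gap2} holds with equality.
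\end{proof}

By Remark~\ref{rem:realize}, both factors are attained with exact linear programming bounds. The next example uses the tree of~\cite[Example~1]{roland}.

\begin{example}\label{ex:patterns}
Let the objective be free. The root branches on~$x_1$, and its children $a$ and~$b$ both branch on~$x_2$. The leaf nodes are $a_0,a_1,b_0,b_1$, where the subscript is the value of~$x_2$. The non-leaf nodes have the bound~$1$. We consider three choices of $(l_{a_0},l_{a_1},l_{b_0},l_{b_1})$.
\begin{enumerate}[label=(\alph*)]
\item For $(1,2,2,3)$, the bounds used in~\cite{roland}, we have $R(a,a_1)=R(b,b_1)=\{y_2\}$, and $b_0,b_1$ are adjacent jump nodes. Thus $O_1\subsetneq O_2\subsetneq O_3\cap\C$.
\item For $(1,2,3,2)$, the only nonempty reasons below $a$ and~$b$ are $\{y_2\}$ and $\{1-y_2\}$, respectively, and they do not merge. The jump nodes $b_0,b_1$ are adjacent. Thus $O_1=O_2\subsetneq O_3\cap\C$.
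\item For $(1,2,2,1)$, the only jump nodes are $a_1$ and~$b_0$, and they are not adjacent. Thus $O_1=O_2=O_3\cap\C$.
\end{enumerate}
Proposition~\ref{prop:jump} excludes the fourth pattern, $O_1\subsetneq O_2=O_3\cap\C$, on every tree.
\end{example}

Combining the preceding results gives the following strengthening of Theorem~\ref{thm:source}.

\begin{theorem}\label{thm:main}
Under the assumptions of Section~\ref{sec:notation},
\[
F\subseteq O_1\subseteq\OJ\subseteq O_2\subseteq O_3\cap\C.
\]
The functions $g_1$, $g_2$, and $\max\{g_3,g_\C\}$, which describe the last three sets, satisfy the reverse inequalities~\eqref{eq:gap1} and~\eqref{eq:gap2}. For each tree, $\kappa$ and $|L|-1$ are the smallest factors that are valid for all dual bounds. If the objective is free, then $F\ne O_1=\OJ$, and the following statements hold.
\begin{enumerate}[label=(\roman*)]
\item $O_1=O_2$ if and only if the tree has no merge node.
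\item $O_2=O_3\cap\C$ if and only if no two jump nodes are adjacent. In this case, $O_1=O_2=\C$.
\item Both conditions are tested in $\order(|L|^2d^2)$ operations, in which the dual bounds are only compared with one another.
\end{enumerate}
For general objectives, deciding whether $O_1\ne O_2$ is NP-hard.
\end{theorem}

\begin{proof}
The inclusions follow from Theorem~\ref{thm:source} and Proposition~\ref{prop:joint}, and the factors from Proposition~\ref{prop:gaps}. For a free objective, $O_1=\OJ$ contains points with fractional~$\xB$, so $F\ne O_1$. Moreover, equality of sets of the form~\eqref{eq:epi} is then equivalent to equality of their functions. Statements~(i) and~(ii) thus follow from Propositions~\ref{prop:merge} and~\ref{prop:jump}. Statement~(iii) follows from Remark~\ref{rem:time} and the last paragraph of Section~\ref{sec:star}. The final claim is Proposition~\ref{prop:hard}.
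\end{proof}

\section{Conclusion}\label{sec:conclusion}

This paper showed that, for a free objective, the strictness of each inclusion in the hierarchy of Roland et al.\ can be read off the BB tree in polynomial time (Theorem~\ref{thm:main}). Merge nodes are what distinguishes the disjunctive approximation from the network-flow-based one. Adjacent jump nodes are what distinguishes the latter from the intersection of the two weaker approximations. The worst-case factors on a given tree are exactly $\kappa$ and $|L|-1$. Joint capacities close the first gap, at the price of a separation problem that contains general linear feasibility.

Two questions remain. Our criteria do not decide in general whether one of the sets $O_3$ and~$\C$ contains the other for given bounds. It would also be of interest to extend Proposition~\ref{prop:merge} to decision diagrams, where subtrees are shared and our inductive construction of the multipliers no longer applies.

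\appendix
\section{\texorpdfstring{Proof of Proposition~\ref{prop:universal}}{Proof of Proposition 2}}\label{app:universal}

This appendix encodes a linear system in the joint capacities of a tree with $\kappa\le2$.

\begin{proof}[Proof of Proposition~\ref{prop:universal}]
\emph{Step 1: normal form.} We call $\xi_h$ and $1-\xi_h$ the two \emph{terms} of column~$h$. Writing $-\xi_h=(1-\xi_h)-1$ and repeating terms, we put row~$j$ in the form
\[
\sum_{e\in T_j}\tau_e(\xi)\ge\rho_j',
\]
where each $\tau_e$ is a term, the index sets~$T_j$ are disjoint, and $|T_j|=\sum_h|M_{jh}|$. We drop the rows with $\rho_j'\le0$. The other rows satisfy $\rho_j'\le|T_j|$ by assumption. Let $\delta:=1/(2m+2\sum_j\rho_j')$.

\emph{Step 2: the tree.} Leaf nodes are either \emph{low}, with bound~$0$, or \emph{high}, with bound~$1$. All other nodes have bound~$0$. Each index~$e$ receives a binary variable~$x_e$, with $\bar y_e:=\delta$. We use two building blocks.

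For a set~$S$ of indices, the subtree $\Pi(S)$ branches successively on the variables $x_e$, $e\in S$. Each zero branch ends in a high leaf node, and the path of one branches ends in a low leaf node. In particular, $\Pi(\emptyset)$ is a low leaf node.

A \emph{list} of subtrees, each given with a value, is a chain with one node per subtree. This node branches on a new variable, whose coordinate in~$\bar y$ is the given value. Its one branch leads to the subtree. Its zero branch leads to the next node of the chain or, at the end, to a high leaf node.

The tree is the list of the following subtrees, whose values sum to one:
\begin{itemize}
\item $\Pi(\emptyset)$, with value~$\frac12$;
\item for each column, with value~$\delta$, the list of the two subtrees $\Pi(\{e:\tau_e=\tau\})$, where $\tau$ is a term of the column; their low leaf nodes are denoted by~$v_\tau$;
\item for each row~$j$, with value $\delta\rho_j'$, the list of the subtrees $\Pi(\{e\})$, $e\in T_j$; their low leaf nodes are denoted by~$v_e$.
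\end{itemize}
All values in the inner lists are~$\frac12$. Each $x_e$ is branched on twice, and every other variable once. The number of nodes is $\order(m+\sum_j|T_j|)$.

\emph{Step 3: flows of cost zero.} Consider a flow that avoids the high leaf nodes. It respects the capacities of the list variables if and only if each subtree of the outer list receives exactly its value. This is necessary because the values sum to one. It is sufficient because each zero branch of the outer list then carries at most one minus the value at its node, and each arc of an inner list carries at most~$\frac12$. These flows are thus exactly those that avoid the high leaf nodes and satisfy
\[
z_{v_\tau}=\delta\bigl(1-\tau(\xi)\bigr)\ \text{ for every term }\tau,\qquad\sum_{e\in T_j}z_{v_e}=\delta\rho_j'\ \text{ for every row }j,
\]
for some $\xi\in[0,1]^m$.

It remains to impose the capacities of the variables~$x_e$, whose zero branches carry no flow. The individual capacities reduce to $z_{v_e}\le\delta$. They hold for $z_{v_e}:=\delta\rho_j'/|T_j|$, $e\in T_j$, so $g_2(\bar y)=0$. The joint capacities read $z_{v_e}+z_{v_{\tau_e}}\le\delta$, that is, $z_{v_e}\le\delta\,\tau_e(\xi)$. For a given~$\xi$, they can be met if and only if $\xi$ satisfies every row. By Lemma~\ref{lem:joint}, $g_1(\bar y)=0$ if and only if the system has a solution in $[0,1]^m$.
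\end{proof}

\end{document}
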